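# The Steady-State Performance–Communication Trade-off in Linear-Quadratic Distribution System Management

Claude

*Autonomous unpublished manuscript*

*Abstract*—Distributed energy resources are often managed by separate areas that exchange little or no data. We determine, up to a universal constant, how much efficiency is lost when each area may broadcast a prescribed number of real-valued signals per control step. The network is an arbitrary linear model, the costs are quadratic, and the loss is the worst-case fraction of the steady-state cost that full coordination would save. We introduce an explicit spectral index $\Lambda$. Without capacity limits, every continuous, time-invariant scheme with a stable nominal rest point loses at least $\Lambda$, whatever its memory and nonlinearities, while a stable linear scheme loses at most $24\Lambda$. The constant does not depend on the network, the number of areas, or the signal budgets. For two areas and a positive definite sensitivity matrix, the optimal loss is found exactly. With convex capacity limits that are inactive at the nominal point, it lies between $\Lambda$ and $96(1+\|H\|^2)\Lambda$, where $H$ is the normalized sensitivity matrix. The lower bound rests on a Borsuk–Ulam argument for martingales, and the upper bound on the solution of the Kadison–Singer problem.

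## I. Introduction

Distribution system management (DSM) adjusts the injections of distributed energy resources (DERs) so that voltages and flows stay near a target at low cost. Each injection affects the whole network, but each controller sees only part of it. An operator who plans a communication system therefore needs to know what performance a given amount of communication can buy.

Zhang, Shi, Zhu, Dall'Anese, and Başar [1] pose this question for a network divided into isolated communication areas. They model the areas as players of a game and measure the value of links by the loss of efficiency (LOE) at the Nash equilibrium, which they evaluate numerically. Its analytical dependence on the communication structure is left open in [2], and a similar question is left open in [3]. A class of purely local rules is known to be insufficient for voltage regulation [4], [5]. Quantized algorithms are designed in [6], and the suboptimality of one decentralized controller is bounded in [7] under weak coupling. These results concern particular controllers or families of controllers.

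The best possible controller is harder to describe, because the areas interact through the grid as well as through their messages. In such problems nonlinear strategies can outperform linear ones by an unbounded factor under stochastic criteria [8]. Under worst-case criteria, linear strategies are known to be optimal for special information structures [9], [10]. Counting real-valued messages is classical for exact computation [11], [12], and Borsuk's theorem gives approximation bounds for a single continuous encoder [13]. With several encoders, even the linear open-loop problem is usually treated by local optimization [14].

Let $\beta^\star$ be the least worst-case value of $\mathrm{LOE}/(1+\mathrm{LOE})$ under given broadcast budgets. For linear network models, quadratic costs, and the continuous time-invariant schemes of Section II, our contributions are as follows.

- Without capacity limits, we prove $\Lambda\le\beta^\star\le24\Lambda$ for every network, partition, and budget (Theorems 1 and 2). A linear scheme achieves the upper bound, so nonlinear coding and control gain at most a factor of 24.
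- In the same setting, we find $\beta^\star$ exactly for two areas under a spectral condition that holds for positive definite sensitivities (Theorem 3). We also characterize it within a factor of 48 when the communication network is disconnected (Theorem 4).
- With convex capacity limits that are inactive at the nominal point, we prove $\Lambda\le\beta^\star\le96(1+\|H\|^2)\Lambda$, using a projected-gradient update (Theorem 5).

The lower bound borrows the binary-tree symmetry of Gromov's waist theorem [15], [16], and a martingale construction inspired by stochastic localization [17], [18]. The upper bound uses the theorem of Marcus, Spielman, and Srivastava [19], with thresholding and grouping steps modeled on scheduling algorithms [20], [21].

Section II gives the model. Section III defines $\Lambda$ and proves the lower bound. Section IV constructs matching controllers, and Section V adds capacity limits. Section VI works out two test cases, and Section VII concludes.

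## II. Modeling and Problem Formulation

### A. Distribution system management

There are $K$ areas. Area $\kappa$ sets injections $x_\kappa\in\mathbb R^{n_\kappa}$ and measures $z_\kappa\in\mathbb R^{m_\kappa}$. There is at least one injection in total. As in [1], the network obeys $z=Hx+\bar z$, and the cost is $\frac\eta2\|z-\mu\|^2+\gamma\sum_jC_j(x_j)$, where $j$ runs over the buses. Norms are Euclidean or spectral.

**Assumption 1.** *The weights $\eta,\gamma$ are positive, each $C_j$ is a strictly convex quadratic, and the operating point $\bar z$ is arbitrary and unknown. Except in Section V, injections are unconstrained.*

After an affine change of variables within each area, and with $H$ rescaled accordingly, the model and cost become

$$z=Hx+d,\qquad U=\|x\|^2+\|z\|^2. \tag{1}$$

We call $d=0$ the nominal point. No structure is imposed on $H$.

Let $w_\kappa=(x_\kappa,z_\kappa)\in\mathcal W_\kappa$ and $\mathcal W=\bigoplus_\kappa\mathcal W_\kappa$. Let $P$ be the orthogonal projector onto $\mathcal G=\{(x,Hx)\}\subseteq\mathcal W$, and let $P_{\kappa\kappa}$ be its diagonal blocks. The states reachable for a given $d$ form a translate of $\mathcal G$. The centralized optimal cost $U^o$ therefore satisfies

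$$U-U^o=\|Pw\|^2=\|M^{-1/2}(x+H^Tz)\|^2,\qquad M:=I+H^TH. \tag{2}$$

### B. Limited communication among areas

In each step, area $\kappa$ broadcasts a signal $s_\kappa\in\mathbb R^{r_\kappa}$. It keeps a private state $\xi_\kappa\in\mathbb R^{q_\kappa}$ of any finite dimension. A *scheme* consists of the updates

$$s_\kappa^{(t)}=\psi_\kappa\big(w_\kappa^{(t)},\xi_\kappa^{(t)}\big),\qquad
\big(x_\kappa^{(t+1)},\xi_\kappa^{(t+1)}\big)=f_\kappa\big(w_\kappa^{(t)},\xi_\kappa^{(t)},s^{(t)}\big), \tag{3}$$

where $s$ collects all signals. The maps may be designed jointly, with full knowledge of $H$. Isolated areas, as in [1], have $r_\kappa=0$.

**Assumption 2.** *The maps $\psi_\kappa,f_\kappa$ are continuous. The closed loop has a rest point for every constant $d$, and a locally asymptotically stable rest point for $d=0$.*

The *loss* of a scheme is

$$\beta=\sup\frac{U-U^o}{U}=\sup\frac{\|Pw\|^2}{\|w\|^2}\le1, \tag{4}$$

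where the supremum is over all $d$ and all rest points with $U>0$. The worst-case LOE of [1] is $\beta/(1-\beta)$. We write $\beta^\star$ for the infimum of $\beta$ over schemes satisfying Assumption 2 with budgets $r_1,\dots,r_K$.

**Remark 1.** Some regularity is necessary, since a discontinuous encoder can interleave the digits of many numbers. The model permits interactive messages, integrators, and inference from the grid's response to other areas. It excludes time-varying transmission schedules and persistent probing.

## III. Characterization of the Unavoidable Loss

### A. A spectral index

Put $k_\kappa=\max\{m_\kappa-r_\kappa,0\}$, the number of measurement directions that area $\kappa$ cannot report. For $\tau>0$ and a matrix $Y\succeq0$ on $\mathcal W$, define

$$h_\kappa(Y,\tau)=\inf\big\{\operatorname{tr}(V^TY_{\kappa\kappa}V):\ V^T(\tau I-P_{\kappa\kappa})V=I_{k_\kappa}\big\}.$$

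The value is $\infty$ if no such $V$ exists, and $0$ if $k_\kappa=0$. Let $\mathcal Y=\{Y\succeq0:\ Y=PYP,\ \operatorname{tr}Y=1\}$, and set

$$h(\tau)=\sup_{Y\in\mathcal Y}\sum_\kappa h_\kappa(Y,\tau),\qquad
\Lambda=\sup_{\tau>0}\frac{\tau\,h(\tau)}{1+h(\tau)}. \tag{5}$$

The last fraction is read as $\tau$ when $h(\tau)=\infty$.

The threshold $\tau$ forbids an area to leave unreported a direction that is costly by itself. The matrix $Y$ detects errors that are small in each area but add up across areas. Each $h_\kappa$ is concave in $Y$, so $h(\tau)$ is the value of a convex program. Its objective is given by a known trace formula [22].

**Lemma 1.** *Let $Y_{\kappa\kappa}\succ0$ and $k_\kappa\ge1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A=Y_{\kappa\kappa}^{-1/2}(\tau I-P_{\kappa\kappa})Y_{\kappa\kappa}^{-1/2}$. Then $h_\kappa=\sum_{i\le k_\kappa}1/\lambda_i$ if $\lambda_{k_\kappa}>0$, and $h_\kappa=\infty$ otherwise.*

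**Proof.** Given a feasible $V$, let $O$ be an orthonormal basis of the range of $Y_{\kappa\kappa}^{1/2}V$. Then $O^TAO\succ0$, and the objective equals $\operatorname{tr}(O^TAO)^{-1}$. Cauchy interlacing gives the lower bound, and the leading eigenvectors attain it. ∎

Let $\sigma_\kappa$ be the $k_\kappa$-th smallest eigenvalue of $P_{\kappa\kappa}$, with $\sigma_\kappa=0$ if $k_\kappa=0$. Since $h(\tau)=\infty$ for $0<\tau\le\sigma_\kappa$,

$$\Lambda\ge\max_\kappa\sigma_\kappa. \tag{6}$$

### B. Indistinguishable operating points

We construct a large family of local rest states in each area, all consistent with one signal vector $s$. Any combination of them is then a rest point of the network for some $d$.

Put $p_\kappa=n_\kappa+r_\kappa$. A *splitting rule* for area $\kappa$ consists of a depth $J\ge0$ and continuous maps

$$\phi_j(\theta_1,\dots,\theta_j)\in\mathcal W_\kappa,\qquad 1\le j\le J,$$

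whose arguments lie in the closed unit ball of $\mathbb R^{p_\kappa+1}$. Each $\phi_j$ is odd in its last argument and even in every other argument.

Sign strings of length less than $J$ are called *nodes*, and those of length $J$ are called *leaves*. A *labeling* assigns a vector $\theta_\nu$ to every node $\nu$. It defines the leaf vectors

$$v_\kappa(\ell)=\sum_{j=1}^J\ell_j\,\phi_j\big(\theta_\emptyset,\theta_{\ell_1},\dots,\theta_{\ell_1\cdots\ell_{j-1}}\big). \tag{7}$$

For a uniformly random leaf, (7) is the endpoint of a mean-zero martingale.

**Lemma 2.** *Consider a scheme with loss $\beta$ that satisfies Assumption 2, and fix a splitting rule for each area. There are labelings by unit vectors such that $v=(v_1,\dots,v_K)$ satisfies*

$$\mathbb E\|Pv\|^2\le\beta\,\mathbb E\|v\|^2 \tag{8}$$

*under every joint distribution of the $K$ leaves with uniform marginals.*

**Proof.** *Step 1: the rest equations have odd degree.* Define

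$$F_\kappa(w_\kappa,\xi_\kappa,s)=\big((x_\kappa,\xi_\kappa)-f_\kappa(w_\kappa,\xi_\kappa,s),\ s_\kappa-\psi_\kappa(w_\kappa,\xi_\kappa)\big)\in\mathbb R^{p_\kappa+q_\kappa}.$$

Any common zero of the $F_\kappa$ is a rest point for $d=z-Hx$. Write $y=(x,\xi,s)$, and let $F^0(y)$ stack the $F_\kappa$ evaluated at $z=Hx$. The stable nominal rest point gives an isolated zero $y^0$. Choose a closed ball $\mathcal B$ centered at $y^0$ such that the concentric ball of twice the radius contains no other zero.

Let $\Theta$ be the nominal closed-loop map on $(x,\xi)$. Attraction is uniform on a small closed ball around the stable point. For large $j$, the iterate $\Theta^{2^j}$ therefore maps that ball into its interior and has no other fixed point there. Its fixed-point index is $1$.

The mod $p$ theorem [23], with $p=2$, states that a fixed point of $\Theta$ that is isolated for $\Theta^{2^j}$ has indices of equal parity for the two maps. Hence $\mathrm{id}-\Theta$ has odd local degree. Substitute $s=\psi+s'$ in $F^0$, and shrink $s'$ to zero inside the arguments of $f$. This deforms $F^0$ to $(\mathrm{id}-\Theta)\times\mathrm{id}$ without creating zeros. Thus $F^0$ has odd degree on $\mathcal B$.

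*Step 2: an equivariant system.* Give each node $\nu$ of area $\kappa$ an extended label $(\theta_\nu,\zeta_\nu)$ on the unit sphere of $\mathbb R^{p_\kappa+1}\times\mathbb R^{q_\kappa}$. Let $\mathcal M$ be the product of all these spheres. For $a,b>0$ and $y\in\mathcal B$, put $c=(x,Hx)$ and

$$w_\kappa^\ell=c_\kappa+a\,v_\kappa(\ell),\qquad
\xi_\kappa^\ell=\xi_\kappa+b\sum_j\ell_j\zeta_{\ell_1\cdots\ell_{j-1}},\qquad
F_\kappa^\ell=F_\kappa(w_\kappa^\ell,\xi_\kappa^\ell,s).$$

Define a map $\Psi$ on $\mathcal B\times\mathcal M$ with two kinds of components:

- For each area, take the average of $F_\kappa^\ell$ over its leaves.
- For each node $\nu$, take the average over the leaves below $\nu+$ minus the average over the leaves below $\nu-$.

The domain and target have equal dimension, and $\Psi=0$ exactly when every $F_\kappa^\ell$ vanishes.

A *flip* at $\nu$ negates the label of $\nu$ and exchanges the two labeled subtrees below it. The flips generate the product of the automorphism groups of the trees. This group has order $2^R$, where $R$ is the total number of nodes. It acts freely on $\mathcal M$, because a nontrivial element fixes a topmost node at which it swaps children, and negates the label there.

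By the parity conditions on $\phi_j$, a flip only permutes the pairs $(w_\kappa^\ell,\xi_\kappa^\ell)$. The area components of $\Psi$ are therefore invariant, and the node components undergo the same signed permutation as the labels. Thus $\Psi$ defines a section of a vector bundle over the compact quotient manifold.

*Step 3: the system has a zero.* For such sections, the parity of the number of zeros of a transversal approximation is invariant under homotopies without boundary zeros. Compare $\Psi$ with the equivariant map $\Psi_0$ whose area components are $F^0(y)$ and whose component at $\nu$ is the label of $\nu$ with its first coordinate deleted.

The node components of $\Psi_0$ vanish transversally at exactly $2^R$ points of $\mathcal M$, and these form one orbit. By Step 1, the parity for $\Psi_0$ is odd. For small $a,b$, the area components of $\Psi$ are uniformly close to $F^0$, so the straight homotopy from $\Psi_0$ to $\Psi$ has no zero on $\partial\mathcal B\times\mathcal M$. Hence $\Psi$ has a zero.

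*Step 4: the inequality.* At this zero, every choice of one leaf per area gives a rest point. Therefore $\|P(c+av)\|^2\le\beta\|c+av\|^2$. Average under any joint distribution with uniform marginals. Since $\mathbb Ev=0$ and $Pc=c$,

$$\|c\|^2+a^2\,\mathbb E\|Pv\|^2\le\beta\|c\|^2+\beta a^2\,\mathbb E\|v\|^2.$$

As $\beta\le1$, this gives (8).

It remains to obtain unit labels. Fix $b$ so small that every combination of leaves perturbs $\xi$ by less than the radius of $\mathcal B$. Let $a\to0$ along a sequence on which the zeros converge. Inequality (8) passes to the limit. In the limit, every combination of leaves is a zero of $F^0$ in the doubled ball, and so equals $y^0$. Thus $\xi_\kappa^\ell$ does not depend on $\ell$. Taking differences of subtree averages gives $\zeta_\nu=0$, and hence $\|\theta_\nu\|=1$. ∎

The scheme determines the labels, so we need a splitting rule that works for all of them.

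**Lemma 3.** *Let $k_\kappa\ge1$, $D=\dim\mathcal W_\kappa$, and $\epsilon>0$. There is a splitting rule with the following property. For every labeling by unit vectors, a uniform leaf can be coupled with a standard Gaussian $\hat g\in\mathbb R^D$ so that its leaf vector $\hat v$ satisfies*

$$\mathbb E\hat v_i^2\le1,\qquad \sum_i\mathbb E\hat v_i^2\ge k_\kappa-\epsilon,\qquad
\big|\mathbb E\hat g_i\hat v_i-\mathbb E\hat v_i^2\big|\le\epsilon. \tag{9}$$

**Proof.** Write $p=p_\kappa=D-k_\kappa$. Let $E_1,\dots,E_J$ run $T$ times through all coordinate embeddings of $\mathbb R^{p+1}$ into $\mathbb R^D$, one for each subset of $p+1$ coordinates. For $0<\delta<1$, define

$$\Sigma_0=I,\qquad \phi_j=\delta\,\Sigma_{j-1}^{1/2}E_j\theta_j,\qquad \Sigma_j=\Sigma_{j-1}-\phi_j\phi_j^T.$$

This is a splitting rule, and $0\prec\Sigma_j\preceq\Sigma_{j-1}$. Along every path, $\|\phi_j\|\le\delta$ and $\sum_j\|\phi_j\|^2\le D$. Orthogonality of martingale increments gives $\mathbb E\hat v\hat v^T=I-\mathbb E\Sigma_J$, which proves the first bound.

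For unit labels,

$$\|\phi_j\|^2\ge\delta^2\lambda_{\min}(E_j^T\Sigma_JE_j)\ge\delta^2\det(E_j^T\Sigma_JE_j).$$

The principal minors of $\Sigma_J$ of order $p+1$ thus sum to at most $D/(T\delta^2)$. This sum is at least the product of the $p+1$ largest eigenvalues. Hence

$$\operatorname{tr}\Sigma_J\le p+D\big(D/(T\delta^2)\big)^{1/(p+1)}.$$

For any fixed $\delta$, the second bound follows by taking $T$ large.

For the third bound, put $\tilde g=\hat v+\Sigma_J^{1/2}g'$, where $g'$ is an independent standard Gaussian. Then $\mathbb E\tilde g\tilde g^T=I$ and $\mathbb E\tilde g_i\hat v_i=\mathbb E\hat v_i^2$. Fix $\omega\in\mathbb R^D$, let $\hat v^{(j)}$ be the $j$-th partial sum in (7), and set

$$Z_j=\exp\big(\mathrm i\,\omega^T\hat v^{(j)}-\tfrac12\omega^T\Sigma_j\omega\big).$$

Given the first $j-1$ signs, the mean of $Z_j$ is $Z_{j-1}e^{u_j^2/2}\cos u_j$, where $u_j=\omega^T\phi_j$. For $\delta\|\omega\|\le1$, the factor multiplying $Z_{j-1}$ is $1+O(u_j^4)$. Since $|Z_{j-1}|\le1$,

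$$\big|\mathbb Ee^{\mathrm i\omega^T\tilde g}-e^{-\|\omega\|^2/2}\big|=|\mathbb EZ_J-Z_0|=O(\delta^2D\|\omega\|^4).$$

So $\tilde g$ converges weakly to a standard Gaussian along any sequence with $\delta\to0$, whatever the depths and labels. Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance [24, Thm. 6.9]. For small $\delta$, there is therefore always a coupling with $\mathbb E\|\tilde g-\hat g\|^2\le\epsilon^2$. Cauchy–Schwarz gives the third bound. ∎

### C. The lower bound

**Theorem 1.** *[Unavoidable Loss] Under Assumption 1, every scheme satisfying Assumption 2 has loss $\beta\ge\Lambda$.*

**Proof.** By (5), it suffices to show that $h(\tau)\le\beta/(\tau-\beta)$ for every $\tau>\beta$. Fix $Y\in\mathcal Y$ and $\varrho,t,\epsilon>0$. Put $Y'=Y+\varrho I$, $B_\kappa=\tau I-P_{\kappa\kappa}$, and $\bar D=\dim\mathcal W$.

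For each area with $k_\kappa\ge1$, choose a square matrix $Q_\kappa$ with

$$Q_\kappa^TY'_{\kappa\kappa}Q_\kappa=I,\qquad Q_\kappa^TB_\kappa Q_\kappa=\operatorname{diag}(\lambda_{\kappa,i}),$$

where $\lambda_{\kappa,i}$ is nonincreasing in $i$. Set $t_{\kappa,i}=\min\{1/\lambda_{\kappa,i},t\}$ if $\lambda_{\kappa,i}>0$, and $t_{\kappa,i}=t$ otherwise. These numbers are nondecreasing in $i$, and $\lambda_{\kappa,i}t_{\kappa,i}\le1$.

Multiply the rule of Lemma 3 by $Q_\kappa\operatorname{diag}(t_{\kappa,i})$, so that $v_\kappa=Q_\kappa\operatorname{diag}(t_{\kappa,i})\hat v_\kappa$. Use depth zero in the other areas. Take the labelings supplied by Lemma 2, and write $E=\mathbb E\|v\|^2$. We apply (8) to two joint distributions.

First take independent leaves. The cross terms vanish, so $\sum_\kappa\mathbb E\,v_\kappa^TP_{\kappa\kappa}v_\kappa\le\beta E$. That is,

$$\sum_\kappa\mathbb E\,v_\kappa^TB_\kappa v_\kappa\ge(\tau-\beta)E. \tag{10}$$

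This inequality involves only the marginals.

Next let $g=g^0+g^1$, where $g^0\sim N(0,Y)$ and $g^1\sim N(0,\varrho I)$ are independent. Each $\hat g_\kappa=Q_\kappa^Tg_\kappa$ is a standard Gaussian. Draw the leaf of area $\kappa$ from its conditional law given $\hat g_\kappa$ in Lemma 3. Since $g^0\in\mathcal G$, Cauchy–Schwarz and (8) give

$$\mathbb E\langle g,v\rangle=\mathbb E\langle g^0,Pv\rangle+\mathbb E\langle g^1,v\rangle\le\big(\sqrt\beta+\sqrt{\varrho\bar D}\big)\sqrt E. \tag{11}$$

On the other hand, (9) gives

$$\begin{aligned}
\mathbb E\big[2\langle g_\kappa,v_\kappa\rangle-v_\kappa^TB_\kappa v_\kappa\big]
&\ge\sum_i\big(2t_{\kappa,i}-\lambda_{\kappa,i}t_{\kappa,i}^2\big)\mathbb E\hat v_{\kappa,i}^2-2\bar Dt\epsilon\\
&\ge\sum_{i\le k_\kappa}t_{\kappa,i}-(2\bar D+1)t\epsilon.
\end{aligned}$$

Sum over the areas, use (10) and (11), and maximize over $E\ge0$. This yields

$$\sum_\kappa\sum_{i\le k_\kappa}t_{\kappa,i}\le\frac{\big(\sqrt\beta+\sqrt{\varrho\bar D}\big)^2}{\tau-\beta}+K(2\bar D+1)t\epsilon.$$

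Let $\epsilon\to0$ and then $t\to\infty$. By Lemma 1, the left side tends to $\sum_\kappa h_\kappa(Y',\tau)$, which is at least $\sum_\kappa h_\kappa(Y,\tau)$. Letting $\varrho\to0$ and taking the supremum over $Y$ completes the proof. ∎

## IV. Near-Optimal DSM Algorithms

The schemes below use at most $m_\kappa$ signals in area $\kappa$, so in constructing them we take $r_\kappa=m_\kappa-k_\kappa$. Put $\bar r=\sum_\kappa r_\kappa$ and $m=\sum_\kappa m_\kappa$.

For a subspace $\mathcal S\subseteq\mathcal W$ with projector $\Pi_{\mathcal S}$, let $\beta(\mathcal S)=\|P\Pi_{\mathcal S}P\|$. This is the least constant $\beta\geq0$ with $\|Pw\|^2\le\beta\|w\|^2$ on $\mathcal S$. A *design* is a subspace $\mathcal S=\bigoplus_\kappa\mathcal S_\kappa$ with $\mathcal S_\kappa\subseteq\mathcal W_\kappa$ and $\dim\mathcal S_\kappa=k_\kappa$. It will be the set of rest states at which all signals are zero.

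### A. Algorithm design

**Lemma 4.** *Let $\mathcal S$ be a design, let $T:\mathbb R^{\bar r}\to\mathcal S^\perp$ be linear and injective, and put $\mathcal R=\mathcal S\oplus\operatorname{range}T$. If $\beta(\mathcal R)<1$, there is a globally exponentially stable linear scheme with loss at most $\beta(\mathcal R)$. In it, area $\kappa$ uses the signals of other areas only through $(Ts)_\kappa$. Moreover, $T$ can always be chosen so that $\beta(\mathcal R)=\beta(\mathcal S)$.*

**Proof.** Let $O_\kappa$ be an orthonormal basis of the orthogonal complement of $\mathcal S_\kappa$ in $\mathcal W_\kappa$. Area $\kappa$ stores $u_\kappa=(x_\kappa,s_\kappa)$ and computes

$$e_\kappa=O_\kappa^T\big(w_\kappa-(Ts)_\kappa\big).$$

Both vectors have dimension $n_\kappa+r_\kappa$, so $e=Au+A'd$ with $A$ square. Also, $e=0$ implies $w\in\mathcal R$. If $d=0$ and $e=0$, then $w\in\mathcal R\cap\mathcal G=\{0\}$. Hence $Ts\in\mathcal S$ and $s=0$. Thus $A$ is invertible.

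Let the areas run $u_\kappa^{(t+1)}=u_\kappa^{(t)}+\Delta_\kappa^{(t)}$. The Wang–Davison theorem [25] states that a linear system can be stabilized by local linear dynamic output feedback if all its fixed modes are stable. The fixed modes are the eigenvalues common to the closed loops under all block-diagonal static gains.

The gains $\Delta=0$ and $\Delta=e$ give the matrices $I$ and $I+A$, whose spectra are disjoint. So there are no fixed modes, and local compensators from $e_\kappa$ to $\Delta_\kappa$ stabilize the loop. Its unique rest point has $u=-A^{-1}A'd$, zero compensator states, and $e=0$.

For the last claim, note that $\dim(\mathcal G^\perp\cap\mathcal S^\perp)\ge m-\sum_\kappa k_\kappa=\bar r$. Choosing the range of $T$ in this intersection gives $P\Pi_{\mathcal R}P=P\Pi_{\mathcal S}P$. ∎

### B. Choosing what to report

We use the following theorem [19, Thm. 1.4]. If independent, finitely supported random vectors $y_i$ satisfy $\sum_i\mathbb Ey_iy_i^T=\alpha I$ and $\mathbb E\|y_i\|^2\le\epsilon$, then with positive probability

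$$\Big\|\sum_iy_iy_i^T\Big\|\le(\sqrt\alpha+\sqrt\epsilon)^2. \tag{12}$$

The same bound holds for $C+\sum_iy_iy_i^T$ whenever $C\succeq0$ is deterministic and the mean of this matrix is at most $\alpha I$. To see this, split both $C$ and the deficit into short deterministic vectors.

**Lemma 5.** *There is a design $\mathcal S$ with $\beta(\mathcal S)\le24\Lambda$.*

**Proof.** Fix $\tau>2\Lambda$, so that $h(\tau)<1$. Call a $k_\kappa$-dimensional subspace of $\mathcal W_\kappa$ *light* if $\|Pw\|^2\le\tau\|w\|^2$ on it. The projectors onto light subspaces form a compact set.

*Step 1: a fractional design.* Suppose $V^T(\tau I-P_{\kappa\kappa})V=I$. Then the range of $V$ is light. Also $V^TV\succeq I/\tau$, so the projector onto this range is at most $\tau VV^T$. Hence, for every $Y\in\mathcal Y$,

$$\sum_\kappa\min_{\mathcal L\subseteq\mathcal W_\kappa\ \mathrm{light}}\operatorname{tr}(Y\Pi_{\mathcal L})\le\tau h(\tau)\le\tau.$$

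By the minimax theorem, there are convex combinations $X_\kappa$ of light projectors with

$$\Big\|P\Big(\sum_\kappa X_\kappa\Big)P\Big\|\le\tau. \tag{13}$$

*Step 2: independent choices within an area.* Fix an area, drop its index, and write $X=\sum_a\pi_a\Pi_{\mathcal L_a}$. Let $\mathcal Z$ be spanned by the eigenvectors of $X$ with eigenvalue above $1/4$. If $\dim\mathcal Z\ge k$, select a fixed $k$-dimensional subspace of $\mathcal Z$. Its projector is at most $4X$.

Otherwise let $k'=k-\dim\mathcal Z$. Choose $k'$-dimensional subspaces $\mathcal L'_a\subseteq\mathcal L_a\cap\mathcal Z^\perp$, and put $X'=\sum_a\pi_a\Pi_{\mathcal L'_a}$. Then $X'\preceq X$, and $X'$ is supported on $\mathcal Z^\perp$, which is invariant under $X$. It follows that

$$X'\preceq I/4,\qquad \Pi_{\mathcal Z}+4X'\preceq4X. \tag{14}$$

Write $X'=\sum_i\alpha_io_io_i^T$ with orthonormal $o_i\in\mathcal Z^\perp$. Then $\sum_i\alpha_i=k'$, and lightness gives $\sum_i\alpha_i\|Po_i\|^2\le\tau k'$. The indices with $\|Po_i\|^2\le2\tau$ therefore have total weight at least $k'/2$. Since each $\alpha_i\le1/4$, we can greedily form $k'$ disjoint groups of these indices, each with weight between $1/4$ and $1/2$.

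Pick one index from each group, independently and with probability proportional to $\alpha_i$. Index $i$ is picked with probability at most $4\alpha_i$. The picked vectors and $\mathcal Z$ span a space of dimension exactly $k$. By (14), its projector has mean at most $4X$.

*Step 3: simultaneous rounding.* Making these choices independently in all areas gives a random design $\mathcal S$. The matrix $P\Pi_{\mathcal S}P$ is a deterministic positive semidefinite matrix plus independent rank-one terms of norm at most $2\tau$. By (13), its mean is at most $4\tau I$. By (12), some outcome has $\beta(\mathcal S)\le(2+\sqrt2)^2\tau$.

The set of designs is compact, so we may let $\tau\downarrow2\Lambda$. Finally, $2(2+\sqrt2)^2<24$. ∎

**Theorem 2.** *[Performance–Communication Trade-off] Under Assumptions 1 and 2, for every matrix $H$, every partition into areas, and all budgets,*

$$\Lambda\le\beta^\star\le24\Lambda.$$

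*A globally exponentially stable linear scheme has loss at most $24\Lambda$.*

**Proof.** Theorem 1 gives the lower bound. If $24\Lambda<1$, apply Lemmas 5 and 4. Otherwise the scheme $x\equiv0$ suffices. ∎

### C. Exact results

**Corollary 1.** *[Lossless Budgets] In the setting of Theorem 2, $\beta^\star=0$ if and only if $r_\kappa\ge\operatorname{rank}H_{\kappa,-\kappa}$ for every $\kappa$. Here $H_{\kappa,-\kappa}$ maps the injections outside area $\kappa$ to $z_\kappa$.*

**Proof.** By (2), $\ker P_{\kappa\kappa}$ has dimension $m_\kappa-\operatorname{rank}H_{\kappa,-\kappa}$. If the condition fails, some $\sigma_\kappa$ is positive, and (6) applies. If it holds, choose $\mathcal S_\kappa\subseteq\ker P_{\kappa\kappa}$ in Lemma 4. ∎

**Theorem 3.** *[Two Areas] In the setting of Theorem 2, let $K=2$ and $\sigma_1+\sigma_2<1$. Then*

$$\beta^\star=\Lambda=\max\{\sigma_1,\sigma_2\},$$

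*and a linear scheme is optimal. The condition holds for all budgets if $n_\kappa=m_\kappa$ for each area and $H+H^T\succ0$.*

**Proof.** Let $\mathcal S_\kappa$ be spanned by eigenvectors for the $k_\kappa$ smallest eigenvalues of $P_{\kappa\kappa}$. From $P^2=P$ we obtain $P_{11}P_{12}+P_{12}P_{22}=P_{12}$. Eigenvectors $u\in\mathcal S_1$ and $u'\in\mathcal S_2$ with eigenvalues $\lambda,\lambda'$ thus satisfy $(\lambda+\lambda'-1)u^TP_{12}u'=0$. All cross terms vanish, so $\beta(\mathcal S)=\max\{\sigma_1,\sigma_2\}$. Now use Lemma 4, Theorem 1, and (6).

If $H+H^T\succ0$, then $\|(H-I)x\|^2<\|x\|^2+\|Hx\|^2$ for $x\ne0$. For $w=(-u,u)\ne0$, we have $\langle w,(x,Hx)\rangle=u^T(H-I)x$. Hence $\|Pw\|^2<\|u\|^2=\|w\|^2/2$. Restricting $u$ to area $\kappa$ gives $\sigma_\kappa<1/2$. ∎

**Remark 2.** In linearized reactive-power control of a radial feeder with equal cost coefficients, $H$ is a positive multiple of the reactance matrix and is positive definite. For any $K$, the last step of the proof and Lemma 4 then give $\beta^\star<1/2$. The optimal worst-case LOE itself therefore lies between $\Lambda$ and $48\Lambda$.

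### D. Locally connected communication networks

Now partition the areas into clusters, and let each signal be heard only within its cluster. This combines the disconnected architecture of [1] with limited bandwidth inside each component. Let $\Lambda_0$ be the index (5) obtained by treating each cluster as one area with budget zero.

**Theorem 4.** *[Disconnected Networks] Under Assumptions 1 and 2, the optimal loss $\beta^\star_{\rm loc}$ for this architecture satisfies*

$$\max\{\Lambda,\Lambda_0\}\le\beta^\star_{\rm loc}\le24(\Lambda+\Lambda_0).$$

**Proof.** Any such scheme has the form (3). After the controllers in each cluster are merged, it is also a scheme without signals. Theorem 1 gives both lower bounds.

For the upper bound, assume $24(\Lambda+\Lambda_0)<1$. Lemma 5 gives a design $\mathcal S$ for the areas and a design $\mathcal S'=\bigoplus_c\mathcal S'_c$ for the clusters, with $\beta(\mathcal S)\le24\Lambda$ and $\beta(\mathcal S')\le24\Lambda_0$. For each cluster,

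$$\dim(\mathcal S'_c\cap\mathcal S^\perp)\ge\sum_{\kappa\in c}(m_\kappa-k_\kappa)=\sum_{\kappa\in c}r_\kappa.$$

Let $T$ map the signals of cluster $c$ injectively into this intersection. Then $\Pi_{\mathcal R}\preceq\Pi_{\mathcal S}+\Pi_{\mathcal S'}$, and $(Ts)_\kappa$ involves only signals from the cluster of $\kappa$. Lemma 4 completes the proof. ∎

## V. DSM With Capacity Limits

Let $x_\kappa$ be restricted to a closed convex set $\mathcal X_\kappa$, such as a product of boxes or apparent-power disks. Schemes must produce feasible injections. The loss is again $\sup(U-U^o)/U$, with $U^o$ now the constrained optimum. The supremum includes operating points at which the limits bind.

**Theorem 5.** *[Capacity Limits] Let Assumptions 1 and 2 hold with these limits, and suppose $0\in\operatorname{int}\mathcal X_\kappa$ for every $\kappa$ in the coordinates (1). Put $\rho=1+\|H\|^2$. The optimal loss satisfies*

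$$\Lambda\le\beta^\star_{\mathcal X}\le96\rho\Lambda.$$

*If $96\rho\Lambda<1$, there is a matrix $L$ such that, for small $\epsilon>0$, the update*

$$x_\kappa^{(t+1)}=\mathbb P_{\mathcal X_\kappa}\Big[x_\kappa^{(t)}-\epsilon\big(x_\kappa^{(t)}+(Lz^{(t)})_\kappa\big)\Big] \tag{15}$$

*respects the budgets, converges globally at a linear rate, and has loss at most $96\rho\Lambda$. Here $\mathbb P$ denotes Euclidean projection.*

**Proof.** Since $c\in\mathcal G$, the rest points used in Lemma 2 have $\|d\|=O(a)$. For small $a$ the unconstrained optimum is feasible, so (2) holds at these points. The proof of Theorem 1 applies unchanged.

For the upper bound, put $b=24\Lambda$. We may assume $4\rho b<1$. Lemmas 4 and 5 give a design $\mathcal S$ and an $m$-dimensional subspace $\mathcal R\supseteq\mathcal S$ with $\beta(\mathcal R)\le b$. For $w=(x,z)\in\mathcal R$, identity (2) gives

$$\|w\|\le\|(-H^Tz,z)\|+\|x+H^Tz\|\le\sqrt\rho\,\|z\|+\sqrt{\rho b}\,\|w\|.$$

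Thus $\|w\|\le2\sqrt\rho\,\|z\|$. It follows that $\mathcal R=\{(-Lz,z)\}$ for a matrix $L$ with

$$\|M^{-1/2}(H^T-L)\|^2\le4\rho b. \tag{16}$$

Let $\mathcal Z_\kappa$ be the set of measurement parts of vectors in $\mathcal S_\kappa$. It has dimension $k_\kappa$, and $L$ maps it into the injections of area $\kappa$. Let each area broadcast the $r_\kappa$ coordinates of the component of $z_\kappa$ orthogonal to $\mathcal Z_\kappa$. Every area can then compute its own block of $Lz$.

By (16) and $\|Hx\|^2\le x^TMx$,

$$x^T(I+LH)x=x^TMx-x^T(H^T-L)Hx\ge\big(1-2\sqrt{\rho b}\big)x^TMx.$$

So $I-\epsilon(I+LH)$ is a contraction for small $\epsilon$, and hence so is (15).

Let $x$ be its fixed point, let $x^o$ be the constrained optimizer, and put $\delta=x^o-x$. The fixed-point condition gives $\langle x+Lz,\delta\rangle\ge0$. Therefore

$$\begin{aligned}
U-U^o&=-2\langle x+H^Tz,\delta\rangle-\delta^TM\delta\\
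&\le-2\langle(H^T-L)z,\delta\rangle-\delta^TM\delta\\
&\le\|M^{-1/2}(H^T-L)z\|^2\le4\rho b\,U.
\end{aligned}$$

This is the claimed bound. ∎

Update (15) has the form of update (9) in [1], with the block-diagonal part of $H^T$ replaced by $L$.

## VI. Analytical Test Cases

### A. Several operators on one feeder

Consider a radial feeder with $N$ nodes whose normalized reactance matrix $X$ has eigenvalues $\chi_1\ge\dots\ge\chi_N$. Each node serves $K\ge2$ customers, one for each operator, through service lines of normalized reactance $\alpha\ge0$. Each operator forms an area, controls reactive power without limits, and broadcasts $r$ signals. Then $H=\alpha I+X\otimes\mathbf 1\mathbf 1^T$. Define

$$\varphi_j=\arctan(\alpha+K\chi_j)-\arctan\alpha,\qquad a_j=\sin^2(\varphi_j/2).$$

**Proposition 1.** *If $2r+1\le N$, then $a_{2r+1}/3\le\beta^\star\le a_{r+1}$.*

**Proof.** Diagonalize $X$ within each area, and put $A=\mathbf 1\mathbf 1^T/K$. In mode $j$, the projector $P$ equals $\Pi_j\otimes A+\Pi_0\otimes(I-A)$. Here $\Pi_j$ and $\Pi_0$ project onto the lines of slopes $\alpha+K\chi_j$ and $\alpha$ in the $(x,z)$-plane.

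For each $j>r$, include in $\mathcal S_\kappa$ the line perpendicular to the bisector of the acute angle between these two lines. Then $\beta(\mathcal S)=a_{r+1}$, and Lemma 4 gives the upper bound.

For the lower bound, take $\tau=1/2$ and $J=2r+1$. Let $Y$ vanish in modes $j>J$, and in modes $j\le J$ let it equal

$$\frac1{2J}\Big(\Pi_j\otimes A+\Pi_0\otimes\frac{I-A}{K-1}\Big).$$

Then $Y\in\mathcal Y$, and in each of the first $J$ modes $Y_{\kappa\kappa}=(\Pi_j+\Pi_0)/(2JK)\succeq a_JI/(JK)$.

Each modal block of $P_{\kappa\kappa}$ is $2\times2$ with trace one. So each mode supplies at most one positive eigenvalue in Lemma 1, which we apply to $Y+\varrho I$ with $\varrho\downarrow0$. If $h_\kappa$ is finite, at least $J-r$ of its $N-r$ terms come from the first $J$ modes, and each of these is at least $2a_J/(JK)$. Hence $h(1/2)\ge a_J$. Since $a_J\le1/2$, (5) gives $\Lambda\ge a_J/3$. ∎

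For a uniform line with segment reactance $\chi$, we have $\chi_j=\Theta(\chi N^2/j^2)$. With $\alpha=0$ and $2r+1\le N$, Proposition 1 gives a fourth-power law with absolute constants:

$$\beta^\star=\Theta\Big(\min\Big\{1,\ \frac{(K\chi N^2)^2}{(r+1)^4}\Big\}\Big).$$

The modal blocks of $P_{\kappa\kappa}$ have determinant at most $\sin^2\varphi_j/K$, so $\sigma_\kappa\le8a_{r+1}/K$. On this feeder, examining one area at a time underestimates the loss by a factor of order at least $K$.

### B. Reporting the strongest couplings

Let one area own injections $x_0,\dots,x_N$ and no sensors. Let each of $N$ further areas own no injections, have budget one, and measure $\epsilon x_0+d_\kappa$ and $2\epsilon x_\kappa+d'_\kappa$, where $0<N\epsilon^2\le1$.

A local singular-value truncation reports the second measurement. The corresponding design has $\beta(\mathcal S)=N\epsilon^2/(1+N\epsilon^2)$. Reporting the first measurement instead gives $4\epsilon^2/(1+4\epsilon^2)$. The local choice is thus worse by a factor of at least $N/8$, which is why Lemma 5 selects the signals of all areas jointly.

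## VII. Concluding Remarks

For linear networks with quadratic costs and no capacity limits, the index $\Lambda$ determines the worst-case steady-state loss under any broadcast budget within a factor of 24. The lower bound covers continuous time-invariant schemes with a stable nominal rest point and arbitrary finite memory, and a linear scheme achieves the upper bound.

We have not optimized the constant. The rounding in Lemma 5 is an existence argument, and we make no claim about its computational cost. With capacity limits, our bounds differ by a further factor of order $1+\|H\|^2$. Closing that gap, and treating point-to-point links with individual capacities, are left open.
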